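\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}

\title{Benchmark Bounds for Totally Unimodular\\ Set System Auctions without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monopoly-free set system auctions with nonnegative costs, in which a customer buys a binary solution of $\A\x=k\bb$, where $(\A,\bb)$ is totally unimodular and $\bb\neq\zero$. Adler and Hochbaum proved that the max benchmark of such an auction is $k$ times the marginal cost of unit $k+1$, and that pruning to a cheapest solution for $k+1$ units does not raise the benchmark and lowers it by a factor of at most $k+1$. We give a short proof that uses no linear programming duality, no parametric programming and no decomposition theorem. The same argument, with one decomposition step added, gives their bound on the min benchmark.
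\end{abstract}

\section{Introduction}

A \emph{set system auction} is a way of hiring a team. Every agent names a price, or \emph{bid}, and the customer hires one of the sets of agents that are able to do the job. In the \emph{$k$-flow auction}, for example, the agents are the edges of a network and the job is to supply $k$ edge-disjoint paths from a source to a sink.

A mechanism that induces agents to reveal their costs generally has to pay them more than those costs. The study of \emph{frugality}, begun in \cite{AT02}, measures such payments against a benchmark. Two standard benchmarks are the least \cite{KKT05} and the greatest \cite{EGG07} total payment over the bid vectors that satisfy certain equilibrium conditions. Bounds on these benchmarks for $k$-flow auctions were obtained by network arguments in \cite{CEGP10} and \cite{KSM10}.

Adler and Hochbaum \cite{AH11} extended and sharpened these bounds for totally unimodular systems, using linear programming (LP) duality and parametric LP. Theirs is the simplest earlier proof known to us. The purpose of this paper is to obtain their results directly from the fact that a totally unimodular system has integer vertices.

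\subsection{Contributions}

As in \cite{AH11}, the system is totally unimodular, the costs are nonnegative, and no agent is indispensable; Section~\ref{sec:first} states these assumptions precisely. Let $\phi(k)$ be the least cost of $k$ units and $\mu(k)$ the max benchmark. Let $\tilde\mu(k)$ be the max benchmark once all agents outside a cheapest solution for $k+1$ units have been removed. The main result of \cite{AH11}, in Theorems 3.1 and 3.2 there, is
\[
\mu(k)=k[\phi(k+1)-\phi(k)]
\qquad\text{and}\qquad
\tilde\mu(k)\le\mu(k)\le(k+1)\tilde\mu(k).
\]
For $k$-flows, the inequalities $\mu(k)\ge k[\phi(k+1)-\phi(k)]$ and $\mu(k)\ge\tilde\mu(k)$ are due to \cite{CEGP10}, and the weaker bound $\mu(k)\ge\tilde\mu(k)/(k+1)$ to \cite{KSM10}.

The proof in \cite{AH11} has four ingredients. Complementary slackness turns the benchmark into a maximum over dual optimal solutions. A theorem on parametric LP, quoted from \cite{M83}, identifies that maximum with a slope of $\phi$. The integrality of the break points of $\phi$ evaluates the slope. Finally, the decomposition theorem of Baum and Trotter \cite{BT78} yields the factor $k+1$.

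We keep only the third ingredient, in the plain form that one polytope has integer vertices. Scaling a solution for $k+1$ units down to $k$ units bounds $\mu(k)$ from above. To reach that bound, we raise the bids of agents who appear in every cheapest solution \emph{both} for $k$ and for $k+1$ units. When no such agent is left, the average of the cheapest solutions can be scaled up as well as down, and this forces equality. The two pruning bounds then follow from a single subtraction. Optimal solutions need not be unique. The same scaling argument also shortens the proof of the bound on the min benchmark in \cite{AH11}, so we include that result too.

Several of the devices used here are not ours. Averaging solutions that avoid the different agents, and scaling the average up, is how \cite[Proposition 2.2]{AH11} shows that $k+1$ units can be supplied; we apply it to the optimal solutions of two problems at once. Raising a bid until a tie occurs is the usual argument that the last equilibrium condition is redundant for the max benchmark \cite{EGG07}. The lower bound in \cite{CEGP10} is likewise proved by constructing bids, with the help of the convexity and piecewise linearity of $\phi$. An upper bound of the form $k[\phi(k+1)-\phi(k)]$ on equilibrium payments in flow auctions goes back to \cite{IKNS05}.

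\subsection{Notation and Preliminaries}

Costs and bids are row vectors, and solutions are column vectors. A subscript $J$ restricts a vector, or the columns of a matrix, to the index set $J$. Vector inequalities, strict ones included, hold in every coordinate. A binary vector $\x$ \emph{uses} agent $j$ if $x_j=1$.

A matrix is \emph{totally unimodular} if all its square submatrices have determinant $0$, $1$ or $-1$. The one result that we quote is the integrality theorem of Hoffman and Kruskal \cite{HK56}: if $\mathbf{M}$ is totally unimodular and $\mathbf{d},\mathbf{p},\mathbf{q}$ are integer vectors, then every vertex of the polytope $\{\mathbf{v}\mid\mathbf{M}\mathbf{v}=\mathbf{d},\ \mathbf{p}\le\mathbf{v}\le\mathbf{q}\}$ is an integer vector.

\section{The First Price Auction Problem}\label{sec:first}

Throughout, $\A$ is an $m\times n$ matrix whose columns are the agents, $\bb\ne\zero$ is a vector such that $(\A,\bb)$ is totally unimodular, $\cc\ge\zero$ is the vector of true costs, and $k$ is a positive integer. A customer who faces bids $\z$ and needs a positive integer number $\ell$ of units solves
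\[
\PP_{\z}(\ell):\qquad
\phi_{\z}(\ell)=\min\{\z\x\mid\A\x=\ell\bb,\ \zero\le\x\le\one\}.
\]
Let $X_{\z}(\ell)$ be the set of binary optimal solutions. By the integrality theorem, it is nonempty whenever the problem is feasible. We omit the subscript when $\z=\cc$.

Besides these problems we need the polytope
\[
Q=\{(\x,\lambda)\mid\A\x-\lambda\bb=\zero,\ \ \zero\le\x\le\one,\ \ k\le\lambda\le k+1\}.
\]
The matrix $(\A,-\bb)$ is totally unimodular, so
\begin{equation}\label{eq:vertex}
\text{at every vertex of $Q$, $\x$ is binary and $\lambda\in\{k,k+1\}$.}
\end{equation}

Problem $\PP(k)$ is \emph{monopoly-free} if for each $j$ it has a feasible solution with $x_j=0$.

\begin{proposition}\label{pr:free}
$\PP(k)$ is monopoly-free if and only if $\PP(k+1)$ is feasible.
\end{proposition}

\begin{proof}
Suppose $\PP(k)$ is monopoly-free. Averaging one solution with $x_j=0$ for each $j$ gives a feasible $\hat\x<\one$. Then $(t\hat\x,tk)\in Q$ for some $t>1$, so by \eqref{eq:vertex} some vertex of $Q$ has $\lambda=k+1$.

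Conversely, if $\bar\x$ is feasible for $\PP(k+1)$, then $\frac{k}{k+1}\bar\x<\one$ is feasible for $\PP(k)$. The least feasible value of each $x_j$ is therefore below $1$. It is attained at a vertex, so it is $0$.
\end{proof}

\emph{From now on we assume that $\PP(k)$ is monopoly-free.} The next proposition is the key step for both benchmarks.

\begin{proposition}\label{pr:scale}
If no agent is used by all members of $X_{\z}(k)\cup X_{\z}(k+1)$, then
\[
\phi_{\z}(k)=k[\phi_{\z}(k+1)-\phi_{\z}(k)].
\]
\end{proposition}

\begin{proof}
Let $\delta=\phi_{\z}(k+1)-\phi_{\z}(k)$, so that $\phi_{\z}(\ell)-\delta\ell$ has the same value $\alpha$ for $\ell=k$ and $\ell=k+1$. We must show that $\alpha=0$. By \eqref{eq:vertex}, $\alpha$ is the minimum of $\z\x-\delta\lambda$ over $Q$. It is attained at all the points $(\x,\ell)$ with $\ell\in\{k,k+1\}$ and $\x\in X_{\z}(\ell)$, and hence at their average $(\hat\x,\hat\lambda)$. Here $k<\hat\lambda<k+1$, and $\hat\x<\one$ by hypothesis. So for all $t$ close to $1$, on either side, $(t\hat\x,t\hat\lambda)$ lies in $Q$ and $t\alpha\ge\alpha$. Thus $\alpha=0$.
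\end{proof}

We also record the effect of raising one bid:
\begin{equation}\label{eq:raise}
\text{if all members of $X_{\z}(\ell)$ use $j$, they stay optimal when $z_j$ is raised slightly.}
\end{equation}
Indeed, their prices rise by the same amount, and the finitely many other binary feasible solutions were strictly more expensive.

\section{Benchmark Problems}

Fix any $\x^*\in X(k)$. The agents that it uses are the winners. Both benchmarks range over the bid vectors $\z$ that meet three conditions:
\begin{align}
&\z\ge\cc,\text{ and } z_j=c_j \text{ whenever } x^*_j=0;\label{eq:b1}\\
&\z\x^*\le\z\x \text{ for all binary $\x$ feasible for $\PP(k)$};\label{eq:b2}\\
&\text{for each $j$, some binary $\x$ feasible for $\PP(k)$ has $x_j=0$ and $\z\x=\z\x^*$.}\label{eq:b3}
\end{align}
By the integrality theorem, \eqref{eq:b2} says that $\x^*\in X_{\z}(k)$. Given this, \eqref{eq:b3} says that no agent is used by all members of $X_{\z}(k)$. The \emph{max benchmark} $\mu(k)$ and the \emph{min benchmark} $\nu(k)$ are the largest and the smallest value of the payment $\z\x^*$ under these conditions.

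\subsection{The Max Benchmark Problem}

Fix any $\bar\x\in X(k+1)$. We bound the payment by two inequalities and then choose bids that make both of them tight.

\begin{theorem}[\cite{AH11}]\label{th:formula}
Under the assumptions of Section~\ref{sec:first}, $\mu(k)=k[\phi(k+1)-\phi(k)]$.
\end{theorem}

\begin{proof}
Every $\z$ that satisfies \eqref{eq:b1} and \eqref{eq:b2} also satisfies
\begin{equation}\label{eq:chain}
\z\x^*\ \le\ k\,\z(\bar\x-\x^*)\ \le\ k\,\cc(\bar\x-\x^*)\ =\ k[\phi(k+1)-\phi(k)].
\end{equation}
The first inequality rearranges $\z\x^*\le\frac{k}{k+1}\z\bar\x$, which holds because $\frac{k}{k+1}\bar\x$ is feasible for $\PP(k)$. The second holds because $z_j\ne c_j$ implies $z_j>c_j$ and $x^*_j=1\ge\bar x_j$.

Now consider the vectors $\z\ge\cc$ that differ from $\cc$ only where $x^*_j=\bar x_j=1$, and that keep $\x^*\in X_{\z}(k)$ and $\bar\x\in X_{\z}(k+1)$. They satisfy \eqref{eq:b1} and \eqref{eq:b2}, and they make the second inequality tight. They form a closed set that contains $\cc$ and is bounded by \eqref{eq:chain}, so we may choose one with $\z\x^*$ largest. No agent is used by all members of $X_{\z}(k)\cup X_{\z}(k+1)$, since by \eqref{eq:raise} we could raise that agent's bid, and with it $\z\x^*$, without leaving the set. By Proposition~\ref{pr:scale}, the first inequality is tight as well.

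Finally, this $\z$ satisfies \eqref{eq:b3}. Otherwise, by \eqref{eq:raise}, some winner's bid could be raised while keeping \eqref{eq:b1} and \eqref{eq:b2}, and the payment would exceed the bound \eqref{eq:chain}.
\end{proof}

Let $J=\{j\mid\bar x_j=1\}$. The \emph{pruned} auction has the data $\A_J,\bb,\cc_J$ in place of $\A,\bb,\cc$. We write $\tilde\phi$ for its optimal costs and $\tilde\mu$ for its max benchmark.

\begin{theorem}[\cite{AH11}]\label{th:main}
Under the assumptions of Section~\ref{sec:first}, $\tilde\mu(k)\le\mu(k)\le(k+1)\tilde\mu(k)$.
\end{theorem}

\begin{proof}
Pruning preserves total unimodularity and retains the solution $\bar\x$. Hence $\tilde\phi(k+1)=\phi(k+1)$, and the pruned auction is monopoly-free by Proposition~\ref{pr:free}. Applying Theorem~\ref{th:formula} to both auctions and subtracting, we get
\[
\mu(k)-\tilde\mu(k)=k[\tilde\phi(k)-\phi(k)].
\]
Now $0\le\phi(k)\le\tilde\phi(k)\le\tilde\mu(k)$, because costs are nonnegative, pruning only removes solutions, and bids are at least costs. So the right-hand side lies between $0$ and $k\tilde\mu(k)$.
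\end{proof}

\subsection{The Min Benchmark Problem}

The lower bound on $\nu(k)$ rests on a theorem that was proved for networks by Gravin and Chen \cite{GC11}, and for totally unimodular systems, through complementary slackness, in \cite[Proposition 3.3]{AH11}. It too follows from Proposition~\ref{pr:scale}. Its statement involves a decomposition, for which we repeat the argument of \cite{BT78} as adapted in \cite{AH11}.

\begin{proposition}\label{pr:split}
If no agent is used by all members of $X_{\z}(k)$, then $\phi_{\z}(k)=k\phi_{\z}(1)$, and every member of $X_{\z}(k+1)$ is a sum of $k+1$ members of $X_{\z}(1)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:scale}, there is a $\delta$ with $\phi_{\z}(k)=k\delta$ and $\phi_{\z}(k+1)=(k+1)\delta$. Let $\hat\x<\one$ be the average of $X_{\z}(k)$. If $\uu$ is feasible for $\PP(1)$, then $(1-\epsilon)\hat\x+\epsilon k\uu$ is feasible for $\PP(k)$ for small $\epsilon>0$. Its price is at least $k\delta=\z\hat\x$, so $\z\uu\ge\delta$.

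Let $\x$ be binary and feasible for $\PP(\ell)$, with $\ell\ge2$. The polytope $\{\uu\mid\A\uu=\bb,\ \zero\le\uu\le\x\}$ contains $\x/\ell$, so it has a binary vertex $\uu$, and $\x-\uu$ is binary and feasible for $\PP(\ell-1)$. Repeating this step splits any member of $X_{\z}(k+1)$ into $k+1$ binary feasible solutions of $\PP(1)$. Their prices are at least $\delta$ and add up to $(k+1)\delta$. Hence each price equals $\delta$, and $\delta=\phi_{\z}(1)$.
\end{proof}

Let $\Gamma_{\cc}$ be the least value of $\max_i\cc\x^i$ over all binary feasible solutions $\x^1,\dots,\x^{k+1}$ of $\PP(1)$ whose sum is feasible for $\PP(k+1)$. A bound of the following kind was first proved for $k$-flows in \cite{CEGP10}.

\begin{theorem}[\cite{AH11}]
Under the assumptions of Section~\ref{sec:first}, $\nu(k)\ge k\Gamma_{\cc}$.
\end{theorem}

\begin{proof}
Let $\z$ satisfy \eqref{eq:b1}--\eqref{eq:b3}. Proposition~\ref{pr:split} splits a member of $X_{\z}(k+1)$ into $\x^1,\dots,\x^{k+1}\in X_{\z}(1)$, and for every $i$,
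\[
\z\x^*=\phi_{\z}(k)=k\,\z\x^i\ge k\,\cc\x^i .
\]
Taking the maximum over $i$ gives $\z\x^*\ge k\Gamma_{\cc}$.
\end{proof}

\begin{thebibliography}{CEGP10}

\bibitem[AH11]{AH11}
I. Adler and D. S. Hochbaum. Benchmark problems for totally unimodular set system auction. arXiv:1102.3499, 2011.

\bibitem[AT02]{AT02}
A. Archer and \'E. Tardos. Frugal path mechanisms. \emph{Proc. 13th ACM-SIAM Symposium on Discrete Algorithms}, 991--999, 2002.

\bibitem[BT78]{BT78}
S. Baum and L. E. Trotter, Jr. Integer rounding and polyhedral decomposition for totally unimodular systems. In \emph{Optimization and Operations Research}, Lecture Notes in Economics and Mathematical Systems 157, Springer, 15--23, 1978.

\bibitem[CEGP10]{CEGP10}
N. Chen, E. Elkind, N. Gravin and F. Petrov. Frugal mechanism design via spectral techniques. \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}, 2010. arXiv:0912.3403.

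\bibitem[EGG07]{EGG07}
E. Elkind, L. A. Goldberg and P. W. Goldberg. Frugality ratios and improved truthful mechanisms for vertex cover. \emph{Proc. ACM Conference on Electronic Commerce}, 336--345, 2007.

\bibitem[GC11]{GC11}
N. Gravin and N. Chen. A note on $k$-shortest paths problem. \emph{Journal of Graph Theory} 67, 2011.

\bibitem[HK56]{HK56}
A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In \emph{Linear Inequalities and Related Systems}, Annals of Mathematics Studies 38, Princeton University Press, 223--246, 1956.

\bibitem[IKNS05]{IKNS05}
N. Immorlica, D. Karger, E. Nikolova and R. Sami. First-price path auctions. \emph{Proc. ACM Conference on Electronic Commerce}, 2005.

\bibitem[KKT05]{KKT05}
A. Karlin, D. Kempe and T. Tamir. Beyond VCG: frugality of truthful mechanisms. \emph{Proc. 46th IEEE Symposium on Foundations of Computer Science}, 615--624, 2005.

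\bibitem[KSM10]{KSM10}
D. Kempe, M. Salek and C. Moore. Frugal and truthful auctions for vertex covers, flows, and cuts. \emph{Proc. 51st IEEE Symposium on Foundations of Computer Science}, 2010. arXiv:0912.3310.

\bibitem[M83]{M83}
K. G. Murty. \emph{Linear Programming}. Wiley, 1983.

\end{thebibliography}

\end{document}
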